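# A short proof of the bias and variance expansions for the global intensity estimator of a cyclic Poisson process with linear trend

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Poisson process is observed once, on an expanding interval. Its intensity is the sum of a locally integrable periodic function with known period and an unknown linear trend. Mangku obtained second order expansions for the mean and variance of an estimator of the global intensity of the periodic part. We give a short proof under the same assumptions. The estimator is essentially a single weighted sum of independent counts, with weights that annihilate the trend. This one property yields the bias, and it reduces the divergent part of the variance to the sum already evaluated for the bias. The proof gives smaller remainders, and also covers consistency and the bias corrected estimator.

*Mathematics Subject Classification:* 60G55, 62G05, 62G20.

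*Keywords and Phrases:* cyclic Poisson process, global intensity, linear trend, bias, variance, orthogonal weights.

## 1. Introduction

Consider a Poisson process $X$ on $[0,\infty)$ whose intensity $\lambda\ge 0$ is locally integrable and has the form

$$\lambda(s)=\lambda_c(s)+as,\qquad \lambda_c(s+\tau)=\lambda_c(s)\qquad(s\ge0).\tag{1.1}$$

The period $\tau>0$ is known, while the slope $a\ge0$ and the function $\lambda_c$ are not. One realization of $X$ is available in a window $W_n=[0,|W_n|]$, where

$$|W_n|\to\infty\quad\text{as } n\to\infty.\tag{1.2}$$

The window need not consist of a whole number of periods. The quantity to be estimated is the global intensity

$$\theta=\frac1\tau\int_0^\tau\lambda_c(s)\,ds.$$

Mangku [3] proposed an estimator of $\theta$, expanded its mean and variance, and deduced consistency and a bias correction. The corrected estimator is used by Helmers and Mangku [1] in estimating $\lambda_c$ at a point. For pointwise estimation without a trend, see [2].

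The only proof of the expansions known to us is that of [3]. It treats the estimator as a difference of two statistics whose means diverge. The mean and the variance of the first statistic are each split into three integrals. The moments of the second are taken from [1], and the covariance requires a further expansion.

Here we subtract before taking moments. The result is a sum of independent counts with weights orthogonal to the trend, so the integral expansions and the covariance calculation are not needed. Orthogonality of this kind is the classical normal equation of weighted least squares. Massey, Parker and Whitt [4] studied weighted least squares for the interval counts of a Poisson process with linear rate (see Remark 4.1). The estimators and the expansions are Mangku's. Our contribution is the proof, together with the sharper remainders it gives.

Section 2 states the main theorem, Section 3 deals with bias reduction, and Section 4 contains the proofs. Apart from elementary facts about Poisson counts and variances, we use only

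$$\sum_{k=1}^m\frac1k=\ln m+\gamma+O\Big(\frac1m\Big),\qquad \sum_{k=1}^m\frac1{k^2}=\frac{\pi^2}6+O\Big(\frac1m\Big),\tag{1.3}$$

where $\gamma$ is Euler's constant.

## 2. The estimators and main results

Throughout, put

$$T=\frac{|W_n|}{\tau},\qquad L=\ln T,\qquad \kappa=2-\gamma,\qquad \beta=\theta+\frac{a\tau}2 .$$

Thus $\beta$ is the average of $\lambda$ over $[0,\tau]$. We take $n$ so large that $T\ge3$. Constants in $O(\cdot)$ may depend on $\lambda$ and $\tau$, but not on $n$. The estimators of $a$ and $\theta$ in [3] are

$$\hat a_n=\frac{2X(W_n)}{|W_n|^2},\tag{2.1}$$

$$\hat\theta_n=\frac1L\sum_{k=1}^\infty\frac{X([k\tau,(k+1)\tau]\cap W_n)}{k\tau}-\hat a_n\Big(\frac\tau2+\frac{|W_n|}L\Big).\tag{2.2}$$

**Theorem 2.1 (Consistency).** *Let $\lambda$ be locally integrable, and assume (1.1) and (1.2). Then $\hat\theta_n\to\theta$ in mean square, and hence in probability.*

**Theorem 2.2 (Bias and variance).** *Let $\lambda$ be locally integrable, and assume (1.1) and (1.2). Then, as $n\to\infty$,*

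$$\mathbf E\hat\theta_n=\theta-\frac{\kappa\beta}L+O\Big(\frac1T\Big),\tag{2.3}$$

$$\operatorname{Var}(\hat\theta_n)=\frac aL+\frac{(\beta/\tau)(\pi^2/6)-\kappa a}{L^2}+O\Big(\frac1T\Big).\tag{2.4}$$

**Remark 2.3.** These are Theorems 2.2 and 2.3 of [3], where the two remainders are $o(L^{-1})$ and $o(L^{-2})$. In the notation of [3], the numerator of the bias term is $(2-\gamma)\theta-(\gamma/2+\zeta_n)a\tau$, with $\zeta_n$ determined by

$$\frac1\tau\int_0^\tau\sum_{k=1}^\infty I(s+k\tau\in W_n)\,ds=\frac{|W_n|}\tau+\zeta_n .$$

The integral is the length of $[\tau,|W_n|]$. Hence $\zeta_n=-1$, and that numerator equals $\kappa\beta$.

## 3. Bias reduction

Estimating $\beta$ in (2.3) by $\hat\theta_n+\tau\hat a_n/2$ leads to

$$\hat\theta_{n,b}=\hat\theta_n+\frac\kappa L\Big(\hat\theta_n+\frac{\tau\hat a_n}2\Big).\tag{3.1}$$

Since $\zeta_n=-1$, this is the bias corrected estimator of [3]. The next result contains Theorem 3.2 of [3], in which the bias is given as $o(L^{-1})$.

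**Theorem 3.1.** *Let $\lambda$ be locally integrable, and assume (1.1) and (1.2). Then, as $n\to\infty$,*

$$\mathbf E\hat\theta_{n,b}=\theta-\frac{\kappa^2\beta}{L^2}+O\Big(\frac1T\Big),\tag{3.2}$$

$$\operatorname{Var}(\hat\theta_{n,b})=\frac aL+\frac{(\beta/\tau)(\pi^2/6)+\kappa a}{L^2}+O\Big(\frac1{L^3}\Big).\tag{3.3}$$

**Example 3.2.** The simulations reported in [3] have $\tau=5$, $a=0.05$ and $|W_n|=1000$. The table compares the biases found there with the leading bias terms above. The term $-\kappa^2\beta/L^2$ accounts for most of the bias that remains after correction.

| $\theta$ | $-\kappa\beta/L$ | simulated bias of $\hat\theta_n$ | $-\kappa^2\beta/L^2$ | simulated bias of $\hat\theta_{n,b}$ |
|---|---|---|---|---|
| 1.2661 | −0.374 | −0.379 | −0.100 | −0.109 |
| 2.5322 | −0.714 | −0.730 | −0.192 | −0.206 |
| 5.0644 | −1.394 | −1.421 | −0.374 | −0.399 |

## 4. Proofs

We write $O_2(1/T)$ for a random variable whose $L^2$-norm is $O(1/T)$. Adding such a term changes a mean and a standard deviation by $O(1/T)$, by the triangle inequality. It therefore changes a bounded variance by $O(1/T)$ as well.

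### Proof of Theorem 2.2

Measuring time in periods replaces $(\theta,\beta,a,\hat\theta_n)$ by $(\tau\theta,\tau\beta,\tau^2a,\tau\hat\theta_n)$ and preserves (2.3) and (2.4). So we may assume that $\tau=1$ and $W_n=[0,T]$.

*The counts.* Write $T=m+r$, with $m$ an integer and $0\le r<1$. For $0\le k\le m$, let $N_k$ be the number of points in $[k,k+1)\cap W_n$, and let $\ell_k$ be the length of this set. Thus $\ell_k=1$ for $k<m$, and $\ell_m=r$. Almost surely no point falls on an integer, so the $N_k$ with $k\ge1$ are the counts in (2.2).

The $N_k$ are independent Poisson variables. Since $\lambda(k+s)=ak+\lambda(s)$,

$$\mathbf EN_k=\operatorname{Var}(N_k)=(ak+\beta)\ell_k+\varepsilon\, I(k=m),\tag{4.1}$$

where $\varepsilon=\int_0^r\lambda(s)\,ds-\beta r$ satisfies $|\varepsilon|\le\beta$. Also, $X(W_n)$ has mean and variance $aT^2/2+O(T)$, so

$$\hat a_n=a+O_2(1/T).\tag{4.2}$$

Now define

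$$v_k=\frac1k-\frac2T,\qquad Z=\sum_{k=1}^m v_kN_k .$$

Substituting $T\hat a_n=(2/T)\sum_{k=0}^mN_k$ in (2.2) gives

$$\hat\theta_n=\frac ZL-\frac{\hat a_n}2-\frac{2N_0}{TL}=\frac ZL-\frac a2+O_2(1/T).\tag{4.3}$$

*The weights.* All sums below run over $1\le k\le m$. The key fact is that the weights annihilate the trend, exactly when $T$ is an integer and up to $O(1/T)$ in general. Indeed, $kv_k=1-2k/T$ is an arithmetic progression, and

$$\sum\ell_k\,kv_k=(m-1)\Big(1-\frac mT\Big)+r\Big(1-\frac{2m}T\Big)=-\frac{r(1-r)}T.\tag{4.4}$$

By (1.3),

$$\sum\ell_kv_k=\sum\frac{\ell_k}k-\frac{2(T-1)}T=L-\kappa+O(1/T).\tag{4.5}$$

Since $kv_k^2=v_k-(2/T)\,kv_k$, these two formulas also give

$$\sum\ell_k\,kv_k^2=L-\kappa+O(1/T).\tag{4.6}$$

Finally, $|v_k^2-k^{-2}|\le4/(kT)$ for $k\le T$, so (1.3) gives

$$\sum\ell_kv_k^2=\frac{\pi^2}6+O(L/T).\tag{4.7}$$

*The moments.* Use independence, (4.1), (4.4)–(4.7) and $|v_m|\le1/T$ to obtain

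$$\mathbf EZ=\sum\ell_k(ak+\beta)v_k+\varepsilon v_m=\beta(L-\kappa)+O(1/T),$$

$$\operatorname{Var}(Z)=\sum\ell_k(ak+\beta)v_k^2+\varepsilon v_m^2=a(L-\kappa)+\frac{\beta\pi^2}6+O(L/T).$$

In particular, $Z/L$ has bounded variance. As $\beta-a/2=\theta$, the representation (4.3) now yields (2.3) and (2.4). ∎

**Remark 4.1.** Suppose that $T=m$ is an integer. The numbers $u_k=v_k/\sum_{j=1}^{m-1}v_j$, for $1\le k<m$, have the form $A/k+B$ and satisfy $\sum_{k<m} u_k=1$ and $\sum_{k<m} ku_k=0$. They are therefore the coefficients of the least squares intercept when $N_k$ is regressed on $k$ with weights $1/k$. The bias in (2.3) arises because (4.3) divides $Z$ by $L$, whereas the weights add up to $L-\kappa+O(1/T)$. Formula (4.6) explains why the same constant $\kappa$ appears in the variance.

### Proof of Theorem 2.1

By Theorem 2.2, $\mathbf E(\hat\theta_n-\theta)^2=\operatorname{Var}(\hat\theta_n)+(\mathbf E\hat\theta_n-\theta)^2=O(1/L)$, which tends to $0$. Convergence in probability follows from Chebyshev's inequality. ∎

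### Proof of Theorem 3.1

The estimate (4.2) holds for every $\tau$, by rescaling. Hence (3.1) becomes

$$\hat\theta_{n,b}=\Big(1+\frac\kappa L\Big)\hat\theta_n+\frac{\kappa a\tau}{2L}+O_2(1/T).$$

By (2.3), its mean is

$$\Big(1+\frac\kappa L\Big)\Big(\theta-\frac{\kappa\beta}L\Big)+\frac{\kappa a\tau}{2L}+O(1/T)=\theta-\frac{\kappa^2\beta}{L^2}+O(1/T).$$

Its variance is $(1+\kappa/L)^2\operatorname{Var}(\hat\theta_n)+O(1/T)$. By (2.4), this equals $\operatorname{Var}(\hat\theta_n)+2\kappa a/L^2+O(L^{-3})$, which is (3.3). ∎

## References

[1] R. Helmers and I W. Mangku (2009). Estimating the intensity of a cyclic Poisson process in the presence of linear trend. *Annals of the Institute of Statistical Mathematics* **61**, 599–628.

[2] R. Helmers, I W. Mangku and R. Zitikis (1999). *Consistent estimation of the intensity function of a cyclic Poisson process.* Report PNA-R9915, CWI, Amsterdam.

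[3] I W. Mangku (2005). A note on estimation of the global intensity of a cyclic Poisson process in the presence of linear trend. *Journal of Mathematics and Its Applications* **4**(2), 1–12.

[4] W. A. Massey, G. A. Parker and W. Whitt (1996). Estimating the parameters of a nonhomogeneous Poisson process with linear rate. *Telecommunication Systems* **5**, 361–388. doi:10.1007/BF02112523.
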